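\documentclass[12pt]{amsart}
\usepackage[text={6.5in,9in},centering]{geometry}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\Eh}{\mathcal{E}_h}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hP}{\widehat{\mathcal{P}}}
\newcommand{\VDG}{V^{\mathrm{DG}}}
\newcommand{\VCR}{V^{\mathrm{CR}}}
\newcommand{\bVDG}{\bm{V}^{\mathrm{DG}}}
\newcommand{\bVCR}{\bm{V}^{\mathrm{CR}}}
\newcommand{\bZ}{\bm{\mathcal{Z}}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\by}{\bm{y}}
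\newcommand{\bz}{\bm{z}}
\newcommand{\eps}{\bm{\varepsilon}}
\newcommand{\jump}[1]{\lbrack\!\lbrack #1\rbrack\!\rbrack}
\newcommand{\avg}[1]{\{\!\!\{#1\}\!\!\}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}

\title[Limits of Crouzeix--Raviart subspace corrections]
{Limits of the Crouzeix--Raviart subspace correction method for higher order
discontinuous Galerkin discretizations of linear elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ayuso de Dios, Georgiev, Kraus and Zikatanov precondition a piecewise linear
interior penalty method for elasticity, uniformly in the mesh size $h$ and the
Lam\'e parameters $\lambda,\mu$, by splitting off the Crouzeix--Raviart space.
We show that their result extends to odd degrees in the plane and to no other
degree $p\ge2$ in dimension $d=2,3$. We work with the pure displacement problem
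on quasi-uniform meshes and keep the reduced integration of the penalty. For
$d=2$ with $p$ even, and for $d=3$ with $p=2$, the best additive preconditioner
built from the Crouzeix--Raviart space, subspaces with supports of diameter
$H\ge4h$, and any coarse space of dimension $n$ has a condition number of exact
order $1+H^{-2}\min\{h^2\lambda/\mu,(n+1)^{-2/d}\}$. The lower bound also holds
for $d=3$, $p\ge3$ on Stokes stable meshes. In the first two cases, on domains
without cavities, the splitting fails even for a fixed material: no
componentwise complement with a local basis is uniform in $h$, and for $d=3$
coupling the components does not help.
\end{abstract}

\maketitle

\section{Introduction}

Discontinuous Galerkin (DG) systems are often solved by reducing them to a
smaller finite element problem. For piecewise linear elements there is a very
simple reduction: the DG space is the direct sum of the Crouzeix--Raviart (CR)
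space and a complement with one basis function per face \cite{AZ,BS}. Ayuso de
Dios, Georgiev, Kraus and Zikatanov \cite{AGKZ} applied this splitting to the
interior penalty method of Hansbo and Larson \cite{HL} for isotropic elasticity.
In that method, the part of the penalty that grows with $\lambda$ is computed
by reduced integration. Let $\cA$ be the bilinear form and
$\beta_0=d\lambda+2\mu$. Lemmas~3.3 and~4.2 of \cite{AGKZ} give
\begin{equation}\label{eq:two}
\cA(\bz,\bz)\ge c_Z\,\beta_0h^{-2}\|\bz\|_0^2,\qquad
\cA(\bz,\bv)^2\le\gamma^2\cA(\bz,\bz)\,\cA(\bv,\bv)
\end{equation}
for $\bz$ in the complement and $\bv$ in the CR space, with $c_Z>0$ and
$\gamma<1$ independent of $h$, $\lambda$ and $\mu$. Thus a CR solver and a
Jacobi step on the complement form a uniform preconditioner. We ask whether a
suitable choice of complement gives the same result for elements of degree
$p\ge2$.

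The work on this splitting known to us, including its extension to jumping
coefficients \cite{AHZZ}, concerns $p=1$. Uniform preconditioners for higher
order discretizations of scalar problems use the conforming subspace instead
\cite{ASVZ,PK,LZ}. The CR spaces themselves are well studied. For even degrees
in the plane, and for $p\ge2$ in space, they contain nonconforming element
bubbles, and the face moments on an element are linearly dependent
\cite{FS,F,BaS,CDS,BCS}. This rules out the obvious definition of the
complement. It does not exclude complements with larger supports, and we are
not aware of an earlier lower bound for them.

We prove that \eqref{eq:two} can be achieved uniformly on all quasi-uniform
meshes if and only if $p=1$, or $d=2$ and $p$ is odd. In the other cases the
obstruction affects a much wider class of methods. Allow any solver on the CR
space, any solvers on subspaces with supports of diameter at most $H\ge4h$, and
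any coarse space of dimension $n$, all combined additively. For $d=2$ with $p$
even, and for $d=3$ with $p=2$, the smallest condition number in this class is,
on every quasi-uniform mesh, of exact order
\begin{equation}\label{eq:rate}
1+\frac1{H^2}\min\Big\{\frac{\lambda}{\mu}h^2,\ (n+1)^{-2/d}\Big\}.
\end{equation}
For $d=3$ and $p\ge3$ we prove the lower bound on meshes for which the CR Stokes
pair is stable, such as barycentric refinements. With patches of a fixed number
of elements, robustness in $\lambda$ therefore requires a coarse space that
holds a fixed fraction of all the unknowns.

The cause is a conservation law. Reduced integration ignores one symmetric mode
of the jump on each face. Around a vertex ($d=2$) or an edge ($d=3$), the signed
sum of the amplitudes of these modes is determined by the penalized part of the
jump. The amplitudes thus behave like a vector field whose curl is penalized
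with the weight $\lambda h^2$, and the CR space accounts only for its gradient
part. Once this is identified, slowly varying test functions give the lower
bound, as they do for Schwarz methods for the Laplacian (see, e.g., \cite{Br}).

Estimate \eqref{eq:rate} depends on the form of the penalty. Our second result
does not, and it also covers the Poisson problem. Let $d=2$ with $p$ even, or
$d=3$ with $p=2$, let the domain have no cavities, and fix the material.
Consider a complement with a locally supported basis, and multiply the
condition number of the block preconditioned system by that of the complement
block. If the complement is defined componentwise, as in \cite{AGKZ}, this
product is at least $c\log(1/h)/\log\log(1/h)$. For $d=3$ it tends to infinity
even if the basis couples the displacement components. The reason is that a
uniform complement would produce, as $h\to0$, a real first order elliptic system
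with an odd number of unknowns. Coupled complements in the plane, for a fixed
material, are left open.

The discretization is described in \S\ref{sec:ip}. In \S\ref{sec:split} we treat
the odd degrees and derive the conservation law for the others. The two sides
of \eqref{eq:rate} are proved in \S\ref{sec:prec}, and the bounds for a fixed
material in \S\ref{sec:fixed}. Two auxiliary results are proved in the appendix.

\section{Interior penalty methods of arbitrary degree}\label{sec:ip}

\subsection{Preliminaries and notation}
Let $\Omega\subset\R^d$, $d=2,3$, be a connected Lipschitz polygon or
polyhedron. We consider the pure displacement problem
\[
-\dv(\mathcal C\eps(\bu))=\bm f\ \text{ in }\Omega,\qquad
\bu=\bm 0\ \text{ on }\partial\Omega,\qquad
\mathcal C\eps=2\mu\eps+\lambda\operatorname{trace}(\eps)I,
\]
where $\eps(\bu)$ is the symmetric gradient, $\mu>0$ and $\lambda\ge0$.

\smallskip\noindent{\bf Meshes and traces.}
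Let $\Th$ be a conforming, shape regular, quasi-uniform simplicial mesh of size
$h$ with more than one element, and let $\Eh$ be the set of all its faces. A
\emph{ridge} $e$ is a subsimplex of dimension $d-2$, that is, a vertex if $d=2$
and an edge if $d=3$. We write $x_T$, $x_E$ for barycenters, $h_E$ for the
diameter of $E$, and $\zeta_i$ for barycentric coordinates. Each face has a unit
normal $n_E$ pointing from an element $T^+$ into an element $T^-$ or out of
$\Omega$. We put $\jump u=u^+-u^-$ and $\avg u=(u^++u^-)/2$ on interior faces,
and $\jump u=\avg u=u$ on boundary faces. Derivatives of discrete functions are
taken elementwise, $\|\cdot\|_0$ is the $L^2(\Omega)$ norm, and
\[
(v,w)_*=\sum_{E\in\Eh}h_E^{-1}\int_Ev\cdot w,\qquad |v|_*^2=(v,v)_* .
\]

\smallskip\noindent{\bf Finite element spaces.}
Let $\VDG$ be the space of discontinuous piecewise polynomials of degree at most
$p$, and let $\cP$ be the $L^2$ projection onto $\PP^{p-1}(E)$ on each face. The
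CR space is
\[
\VCR=\{v\in\VDG:\ \cP\jump v=0\ \text{ on all }E\in\Eh\}.
\]
We set $\bVDG=[\VDG]^d$ and $\bVCR=[\VCR]^d$. Nodal averaging \cite{KP} gives,
for each $u\in\VDG$,
\begin{equation}\label{eq:oswald}
u^{\rm av}\in\VDG\cap H^1_0(\Omega)\subset\VCR\quad\text{with}\quad
h^{-1}\|u-u^{\rm av}\|_0+\|\nabla(u-u^{\rm av})\|_0\lesssim|\jump u|_* .
\end{equation}
The constants in $\lesssim$ and $\eqsim$ may depend on $\Omega$, $p$, the shape
regularity and quasi-uniformity constants, and the numbers $\alpha_0$,
$\alpha_1$, $C_S$ introduced below.

\subsection{The bilinear form and its stability}
With $\beta_0=d\lambda+2\mu$ and $\beta_1=2\mu$, let
\begin{equation}\label{eq:A}
\begin{aligned}
\cA(\bu,\bw)={}&\int_\Omega\mathcal C\eps(\bu):\eps(\bw)
-\sum_{E\in\Eh}\int_E\Big(\avg{\mathcal C\eps(\bu)n_E}\cdot\jump{\bw}
+\avg{\mathcal C\eps(\bw)n_E}\cdot\jump{\bu}\Big)\\
&+\alpha_0\beta_0(\cP\jump{\bu},\cP\jump{\bw})_*
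+\alpha_1\beta_1(\jump{\bu},\jump{\bw})_* .
\end{aligned}
\end{equation}
For $p=1$ this is the form studied in \cite{AGKZ}. For $d=2$, inserting $\cP$
amounts to using the $p$-point Gauss rule. Projected penalties of higher degree
are used for the Stokes problem in \cite{BCJ}.

The tractions have degree $p-1$, so the face integrals in the first line see
only $\cP\jump{\cdot}$. The largest eigenvalue of $\mathcal C$ is $\beta_0$. We
fix $\alpha_1>0$ and a sufficiently large $\alpha_0$. The trace and inverse
inequalities then give
\begin{equation}\label{eq:equiv}
\cA(\bu,\bu)\eqsim\mu\|\eps(\bu)\|_0^2+\lambda\|\dv\bu\|_0^2
+\beta_0|\cP\jump{\bu}|_*^2+\mu|\jump{\bu}|_*^2 .
\end{equation}
In particular, $\cA$ is positive definite and
\begin{equation}\label{eq:bounds}
\beta_0|\cP\jump{\bu}|_*^2+\mu|\jump{\bu}|_*^2\lesssim\cA(\bu,\bu)\lesssim
\mu h^{-2}\|\bu\|_0^2+\beta_0\big(\|\dv\bu\|_0^2+|\cP\jump{\bu}|_*^2\big).
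\end{equation}

We distinguish three cases.
\begin{itemize}
\item {\bf Case 0:} $p=1$, or $d=2$ and $p$ is odd.
\item {\bf Case 1:} $d=2$ and $p$ is even, or $d=3$ and $p=2$.
\item {\bf Case 2:} $d=3$, $p\ge3$, and the mesh is \emph{Stokes stable}. This
means that every piecewise polynomial $q$ of degree $p-1$ with $\int_\Omega q=0$
equals $\dv\bw$ for some $\bw\in\bVCR$ with $\|\nabla\bw\|_0\le C_S\|q\|_0$.
\end{itemize}
If each tetrahedron of a quasi-uniform mesh is split into four at its
barycenter, the condition of Case~2 holds for every $p\ge3$, with a continuous
$\bw$ and with $C_S$ independent of $h$ \cite{Zh}.

\section{Space decomposition}\label{sec:split}

A \emph{complement} is a subspace $\bZ$ with $\bVDG=\bVCR\oplus\bZ$. It is
\emph{$r$-local} if it comes with a basis $\{\bm\psi_j\}$ whose members have
supports of diameter at most $rh$. In Case~0 the construction of \cite{AGKZ}
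carries over.

\begin{proposition}\label{prop:odd}
In Case~0 there is a $2$-local complement with a uniformly well conditioned
stiffness matrix, for which \eqref{eq:two} holds with $c_Z\gtrsim1$ and
$1-\gamma\gtrsim1$.
\end{proposition}

\begin{proof}
The moments against $\PP^{p-1}(E)$, $E\subset\partial T$, and against
$\PP^{p-3}(T)$ are unisolvent for $\PP^p(T)$. This is classical for $p=1$. For
$d=2$ their number is $\dim\PP^p(T)$. If they vanish, the trace on each edge is
a multiple of the odd Legendre polynomial $L_p$. The vertex values then change
sign along each of the three edges, so the trace is zero, and the interior
moments force the polynomial to vanish.

Let $\bZ$ consist of the fields with zero interior moments and with
$\cP\avg{\bz}=0$ on interior faces. Such a field is determined by
$\cP\jump{\bz}$, which can be prescribed freely. Hence $\bZ$ is a complement. It
has an $L^2$-stable basis supported on pairs of adjacent elements, and
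$\|\bz\|_0\eqsim h|\cP\jump{\bz}|_*$. By \eqref{eq:bounds}, for all
$\bv\in\bVCR$,
\[
\cA(\bz,\bz)\eqsim\beta_0h^{-2}\|\bz\|_0^2
\eqsim\beta_0|\cP\jump{\bz+\bv}|_*^2\lesssim\cA(\bz+\bv,\bz+\bv).
\]
Minimizing over $\bv$ gives $1-\gamma^2\gtrsim1$.
\end{proof}

\subsection{A conservation law for the jumps}
From now on we are in Case~1 or Case~2. The polynomials $s_E$ and the bubbles
$b_T$ in the next lemma are known \cite{FS,F,BaS,CDS}. We pair them with
functionals on the ridges.

\begin{lemma}\label{le:sym}
There are nonzero polynomials $s_E\in\PP^p(E)$ with $\cP s_E=0$, polynomials
$b_T\in\PP^p(T)$, and linear functionals $\ell_e$ on $\PP^p(e)$, all invariant
under affine maps between simplices, such that $b_T|_E=s_E$ for
$E\subset\partial T$ and
\begin{equation}\label{eq:ell}
\ell_e(q)=a_E(q)+\ell_e(\cP q),\qquad
a_E(q):=\frac{\int_Eqs_E}{\int_Es_E^2},
\end{equation}
for all $q\in\PP^p(E)$ and all ridges $e\subset E$.
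\end{lemma}

\begin{proof}
Let $\PP^\perp(E)$ be the kernel of $\cP$ in $\PP^p(E)$. It contains a nonzero
$s_E$ that is symmetric in the barycentric coordinates. For $d=2$ take $L_p$.
For $d=3$ write $p=2i+3j$ and apply $I-\cP$ to
$(\zeta_1^2+\zeta_2^2+\zeta_3^2)^i(\zeta_1\zeta_2\zeta_3)^j$, which has degree
exactly $p$. By symmetry the $s_E$ agree on common ridges. So they are the
traces of a unique $b_T$ vanishing at the interior Lagrange nodes.

If $q\in\PP^\perp(E)$ vanishes on $e=\{\zeta_1=0\}$, then $q=\zeta_1q'$ with
$q'\in\PP^{p-1}(E)$, and $\int_E\zeta_1q'^2=0$ gives $q=0$. The dimensions
agree, so restriction is an isomorphism from $\PP^\perp(E)$ onto $\PP^p(e)$.
Define $\ell_e(q|_e)=a_E(q)$ for $q\in\PP^\perp(E)$. Two faces containing $e$
are related by an affine map that fixes $e$ pointwise, and this map preserves
$\PP^\perp$, $s_E$ and $a_E$. Hence $\ell_e$ does not depend on $E$. Applying
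the definition to $q-\cP q$ gives \eqref{eq:ell}.
\end{proof}

Orient the elements by $\R^d$, each face as a part of $\partial T^+$, and the
ridges arbitrarily (positively if $d=2$). Let $[T:E]$ and $[E:e]$ be the
incidence numbers. Then $\jump u_E=\sum_T[T:E]\,u|_T$ and
$\sum_E[T:E][E:e]=0$, so $\sum_E[E:e]\,\ell_e(\jump u_E)=0$. With
\eqref{eq:ell} we obtain the conservation law
\begin{equation}\label{eq:law}
\sum_{E\supset e}[E:e]\,a_E(\jump u)=-\sum_{E\supset e}[E:e]\,\ell_e(\cP\jump u_E)
\qquad\text{for all }u\in\VDG\text{ and all ridges }e .
\end{equation}

We test it with a smooth field $\omega$. If $d=2$, then $\omega$ is scalar,
$\omega_e=\omega(e)$ and $\curl\omega=(\partial_2\omega,-\partial_1\omega)$. If
$d=3$, then $\omega$ is a vector field and $\omega_e$ is its line integral along
$e$. Stokes' theorem reads $\int_E\curl\omega\cdot n_E=\sum_e[E:e]\,\omega_e$.
Therefore
\begin{equation}\label{eq:Phi}
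\Phi_\omega(u):=\sum_{E}a_E(\jump u)\int_E\curl\omega\cdot n_E
=-\sum_E\sum_{e\subset E}[E:e]\,\omega_e\,\ell_e(\cP\jump u_E).
\end{equation}
The second expression shows that $\Phi_\omega$ vanishes on $\VCR$. The first
shows that it does not change when a constant $\omega_0$ is subtracted from
$\omega$. Hence, for every $\omega_0$,
\begin{equation}\label{eq:Philocal}
|\Phi_\omega(u)|\lesssim
h^{d-2}\sum_E\|\omega-\omega_0\|_{\infty,E}\,\|\cP\jump u\|_{\infty,E}.
\end{equation}

\subsection{Some functions with small projected jumps}
Let $I_T$ be Lagrange interpolation onto $\PP^p(T)$. For a smooth vector field
$g$ define $u_g\in\VDG$ by
\begin{equation}\label{eq:ug}
u_g|_T=g(x_T)\cdot\Xi_T,\qquad \Xi_T=I_T\big((x_T-x)\,b_T\big).
\end{equation}
We have $\|\Xi_T\|_\infty\lesssim h$, and
$\Xi_{T^+}-\Xi_{T^-}=(x_{T^+}-x_{T^-})s_E$ on an interior face $E$. Thus
\begin{equation}\label{eq:ugjump}
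\big\|\jump{u_g}-g(x_E)\cdot(x_{T^+}-x_{T^-})\,s_E\big\|_{\infty,E}
\lesssim h^2\|\nabla g\|_{\infty,T^+\cup T^-}.
\end{equation}
Fix a smooth $\hat\omega$, supported in the unit ball, whose curl has $L^2$ norm
one. Let $y_0,\dots,y_n$ be the centers of disjoint balls of radius $2\rho$ in
$\Omega$. For a unit vector $\theta\in\R^{n+1}$ put
\begin{equation}\label{eq:omega}
\omega(x)=\sum_{k=0}^n\theta_k\,\rho^{1-d/2}\,
\hat\omega\Big(\frac{x-y_k}{\rho}\Big),\qquad g=\curl\omega .
\end{equation}
The next lemma shows that $u_g$ is far from $\VCR$, although it nearly satisfies
the CR conditions.

\begin{lemma}\label{le:test}
There is a constant $C_0$ such that, for $\rho\ge C_0h$,
\[
\|u_g\|_0\lesssim h,\qquad|\cP\jump{u_g}|_*\lesssim h/\rho,\qquad
|\Phi_\omega(u_g)|\ge\tfrac12,
\]
and $|\Phi_\omega(u)|\lesssim h^{-1}\|u\|_0$ for all $u\in\VDG$.
\end{lemma}

\begin{proof}
On the $k$-th ball, $|g|\lesssim|\theta_k|\rho^{-d/2}$ and
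$|\nabla g|\lesssim|\theta_k|\rho^{-1-d/2}$. This ball meets $O((\rho/h)^d)$
elements, and $u_g$ vanishes near $\partial\Omega$. The first two bounds follow
from \eqref{eq:ug} and \eqref{eq:ugjump}. The last follows from the first
expression in \eqref{eq:Phi} and the Cauchy--Schwarz inequality. Also by
\eqref{eq:ugjump},
\[
\Phi_\omega(u_g)=\sum_E|E|\,\big(g(x_E)\cdot n_E\big)
\big(g(x_E)\cdot(x_{T^+}-x_{T^-})\big)+O(h/\rho).
\]
Let $n_{E,T}$ be the outer normal of $T$. Then
\[
n_E\otimes(x_{T^+}-x_{T^-})=\sum_{T\supset E}n_{E,T}\otimes(x_T-x_E),\qquad
\sum_{E\subset\partial T}|E|\,n_{E,T}\otimes(x_T-x_E)=-|T|\,I,
\]
the latter by the divergence theorem. We regroup the sum by elements and replace
$g(x_E)$ by $g(x_T)$. This gives
$\Phi_\omega(u_g)=-\sum_T|T||g(x_T)|^2+O(h/\rho)=-1+O(h/\rho)$.
\end{proof}

We need two more facts, which are proved in the appendix. The first says that
the divergence of a field can be removed by a CR correction.

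\begin{lemma}\label{le:div}
In Cases~1 and~2 there is a linear map $\cS$ on $\bVDG$ with
$\cS\bu-\bu\in\bVCR$ and
\begin{equation}\label{eq:S}
\|\dv\cS\bu\|_0\lesssim|\cP\jump{\bu}|_*,\qquad
\cA(\cS\bu,\cS\bu)\lesssim\mu h^{-2}\|\bu\|_0^2+\beta_0|\cP\jump{\bu}|_*^2 .
\end{equation}
In Case~1 it also satisfies $\|\cS\bu\|_0\lesssim\|\bu\|_0$.
\end{lemma}

The second limits the number of independent functions with small projected
jumps.

\begin{lemma}\label{le:weyl}
In Case~1, the $k$-th positive eigenvalue of the form $|\cP\jump{\bu}|_*^2$
relative to $\|\bu\|_0^2$ on $\bVDG$ is $\gtrsim k^{2/d}$.
\end{lemma}

\subsection{Degrees of freedom in Case 1}
Let $\hP q=\cP q+a_E(q)s_E$ be the $L^2$ projection onto
$\PP^{p-1}(E)\oplus\R s_E$, and let
$\widehat V=\{v\in\VDG:\hP\jump v=0\text{ on all faces}\}\subset\VCR$.

\begin{lemma}\label{le:dof}
In Case~1 the following hold.
\begin{enumerate}
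\item[(i)] The functionals $\ell_e$, the moments against $\PP^{p-2}(E)$, and
the moments against $\PP^{p-3}(T)$ are unisolvent for $\PP^p(T)$.
\item[(ii)] For $q\in\PP^p(E)$, the moments against $\PP^{p-2}(E)$ and the
values $\ell_e(q)$ are coordinates for $\hP q$. The same moments and the
differences $\ell_e(q)-\ell_{e'}(q)$ determine $\cP q$ and are determined by it.
\item[(iii)] $\inf_{v\in\widehat V}\|u-v\|_0\lesssim h|\hP\jump u|_*$ for all
$u\in\VDG$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $d=2$ the $\ell_e$ are the vertex values, and these are standard degrees
of freedom of the Lagrange element. Let $d=3$ and $p=2$. The polynomials
$q_i=10\zeta_i^2-8\zeta_i+1$ form a basis of $\PP^\perp(E)$. Normalize
$s_E=(q_1+q_2+q_3)/3$, so that $a_E(q_i)=1$. On $e=\{\zeta_3=0\}$ the equations
$\ell_e(q_i)=1$ give $\ell_e(\zeta_1)=\ell_e(\zeta_2)=\frac12$ and
$\ell_e(\zeta_1\zeta_2)=\frac1{10}$. Suppose that the ten functionals vanish on
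$\sum_ic_i\zeta_i+\sum_{i<j}c_{ij}\zeta_i\zeta_j$. Then $c_{ij}=-5(c_i+c_j)$,
and the mean over the face $ijk$ is $-\frac12(c_i+c_j+c_k)$. The four means
vanish, so all coefficients are zero.

(ii) By \eqref{eq:ell}, the first set of functionals vanishes on $\ker\hP$ and
the second on $\ker\cP$. By (i) they span spaces of dimension
$\dim\PP^{p-1}(E)+1$ and $\dim\PP^{p-1}(E)$.

(iii) Define $v$ by averaging each degree of freedom of $u$ over the elements
that share it, and by setting those on $\partial\Omega$ to zero. Then
$v\in\widehat V$ by (ii). The elements around a ridge are connected through
faces containing it, so (ii) and scaling give the estimate.
\end{proof}

\section{Preconditioning}\label{sec:prec}

Let $A:\bVDG\to(\bVDG)'$ be the operator of $\cA$. For $H\ge4h$ and an integer
$n\ge0$, let $\mathfrak B(H,n)$ be the set of positive definite operators
\[
B=R_{\rm CR}+R_0+\sum_{j\ge1}R_j:\ (\bVDG)'\to\bVDG
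\]
with finitely many symmetric positive semidefinite terms, such that
\begin{itemize}
\item the range of $R_{\rm CR}$ lies in $\bVCR$;
\item the rank of $R_0$ is at most $n$;
\item for each $j\ge1$, the fields in the range of $R_j$ are supported in a
common set of diameter at most $H$.
\end{itemize}
The terms may depend on the mesh, $\lambda$ and $\mu$ in any way. The class
contains exact and inexact subspace solvers, with any weights and any overlap.
We write $\kappa(BA)$ for the ratio of the extreme eigenvalues of $BA$.

\subsection{The lower bound}

\begin{theorem}\label{th:lower}
In Cases~1 and~2, every $B\in\mathfrak B(H,n)$ satisfies
\[
\kappa(BA)\gtrsim1+H^{-2}\min\{h^2\lambda/\mu,\ (n+1)^{-2/d}\}.
\]
\end{theorem}

\begin{proof}
The domain contains $n+1$ disjoint balls of radius $2\rho$, where
$\rho=c_\Omega(n+1)^{-1/d}$. Since $\kappa\ge1$, we may assume that $\rho/H$
exceeds a large constant. Then Lemma~\ref{le:test} applies. Let
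$f(\bu)=\Phi_\omega(u_1)$, where $u_1$ is the first component of $\bu$ and
$\omega$ is given by \eqref{eq:omega}. The functional $f$ depends linearly on
$\theta\in\R^{n+1}$, so we can choose a unit vector $\theta$ with $R_0f=0$.
Also $f(R_{\rm CR}f)=0$, because $f$ vanishes on $\bVCR$.

Tile $\R^d$ by closed cubes $Q$ of side $H$. Assign each $j\ge1$ to a cube that
meets its support set, and let $R_Q$ be the sum of the $R_j$ assigned to $Q$.
The field $\bu_Q=R_Qf$ is supported in the concentric cube $3Q$. Let $\Lambda$
be the largest eigenvalue of $BA$. The Cauchy--Schwarz inequality for $R_Q$ and
the bound $R_Q\le B$ give
\[
\cA(\bu_Q,\bu_Q)^2=\langle A\bu_Q,R_Qf\rangle^2
\le\langle A\bu_Q,BA\bu_Q\rangle\,f(\bu_Q)
\le\Lambda\,\cA(\bu_Q,\bu_Q)\,f(\bu_Q).
\]
Thus $\cA(\bu_Q,\bu_Q)\le\Lambda f(\bu_Q)$. Now use \eqref{eq:Philocal}, with
$\omega_0$ the value of $\omega$ at the center of $Q$. Only $O((H/h)^d)$ faces
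contribute, so by \eqref{eq:bounds}
\[
f(\bu_Q)^2\lesssim\frac{H^{d+2}}{h^2}\|\nabla\omega\|_{\infty,3Q}^2\,
|\cP\jump{\bu_Q}|_*^2
\lesssim\frac{\Lambda H^{d+2}}{\beta_0h^2}\|\nabla\omega\|_{\infty,3Q}^2\,f(\bu_Q).
\]
Since $H\le\rho$, we have
$\sum_QH^d\|\nabla\omega\|_{\infty,3Q}^2\lesssim|\theta|^2=1$. It follows that
\begin{equation}\label{eq:fBf}
f(Bf)=\sum_Qf(\bu_Q)\lesssim\frac{\Lambda H^2}{\beta_0h^2}.
\end{equation}

Next let $\bu=\cS(u_g\bm e_1)$, where $\bm e_1$ is the first coordinate vector.
Lemmas~\ref{le:test} and~\ref{le:div} give
\begin{equation}\label{eq:soft}
|f(\bu)|\ge\tfrac12,\qquad\cA(\bu,\bu)\lesssim\mu+\beta_0h^2/\rho^2 .
\end{equation}
Hence $f(A^{-1}f)\ge f(\bu)^2/\cA(\bu,\bu)\gtrsim(\mu+\beta_0h^2/\rho^2)^{-1}$.
The smallest eigenvalue of $BA$ is at most $f(Bf)/f(A^{-1}f)$. With
\eqref{eq:fBf} we conclude that
\[
\kappa(BA)\gtrsim\frac{\beta_0h^2}{H^2(\mu+\beta_0h^2/\rho^2)}
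\gtrsim H^{-2}\min\{h^2\beta_0/\mu,\ \rho^2\}.\qedhere
\]
\end{proof}

We now return to direct splittings. Let $\bZ$ be an $r$-local complement, let
$\gamma$ be the best constant in \eqref{eq:two}, and let $A_{zz}$ be the
stiffness matrix of the basis $\{\bm\psi_j\}$. The block diagonal preconditioner
of \cite{AGKZ} has condition number $(1+\gamma)/(1-\gamma)$. We measure the
quality of the splitting by
\[
\cK=\frac{1+\gamma}{1-\gamma}\;\kappa(A_{zz}).
\]
For $\bz=\sum_jc_j\bm\psi_j$ we have
$\sum_jc_j^2\cA(\bm\psi_j,\bm\psi_j)\le\kappa(A_{zz})\cA(\bz,\bz)$. Therefore
\begin{equation}\label{eq:K}
\cA(\bv,\bv)+\sum_jc_j^2\cA(\bm\psi_j,\bm\psi_j)\le\cK\,\cA(\bv+\bz,\bv+\bz)
\qquad\text{for all }\bv\in\bVCR .
\end{equation}

\begin{corollary}\label{cor:direct}
In Cases~1 and~2 the following hold.
\begin{enumerate}
\item[(i)] If any complement, local or not, satisfies \eqref{eq:two}, then
$c_Z(1-\gamma^2)\lesssim\mu/\beta_0+h^2$.
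\item[(ii)] Every $r$-local complement has
$\cK\ge c(r)\min\{\lambda/\mu,h^{-2}\}$.
\end{enumerate}
Consequently, \eqref{eq:two} can be achieved on all quasi-uniform mesh families,
uniformly in $h$, $\lambda$ and $\mu$, if and only if $p=1$, or $d=2$ and $p$ is
odd.
\end{corollary}

\begin{proof}
(i) We have $c_Z\lesssim1$ by \eqref{eq:bounds}, so we may assume that $h$ is
small. Take $n=0$ and $\rho=c_\Omega$, and split the field in \eqref{eq:soft} as
$\bu=\bv+\bz$. By Lemma~\ref{le:test},
$\frac12\le|f(\bz)|\lesssim h^{-1}\|\bz\|_0$. Hence
\[
c_Z(1-\gamma^2)\beta_0\lesssim(1-\gamma^2)\cA(\bz,\bz)\le\cA(\bu,\bu)
\lesssim\mu+\beta_0h^2 .
\]
(ii) Let $B$ be the sum of the exact solvers on $\bVCR$ and on the lines
$\R\bm\psi_j$. By \eqref{eq:K}, the eigenvalues of $BA$ are at least $1/\cK$.
The $\bm\psi_j$ are linearly independent, so at most $C(r)$ of them are nonzero
on a given element. The eigenvalues of $BA$ are therefore bounded above in terms
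of $r$. Now apply Theorem~\ref{th:lower} with $H=\max\{r,4\}h$ and $n=0$.

The last assertion follows from (i), Proposition~\ref{prop:odd}, and the
existence of Stokes stable families in Case~2.
\end{proof}

\subsection{A preconditioner that attains the bound}

\begin{theorem}\label{th:upper}
In Case~1, for all $H\ge4h$ and $n\ge0$ there is $B\in\mathfrak B(H,n)$ with
\[
\kappa(BA)\lesssim1+H^{-2}\min\{h^2\lambda/\mu,\ (n+1)^{-2/d}\}.
\]
\end{theorem}

\begin{proof}
Write $\bVDG=\bVCR\oplus\bm Y_0\oplus\bm Y_1$. Here $\bm Y_0$ is spanned by the
eigenvectors of the first $n$ positive eigenvalues in Lemma~\ref{le:weyl} (all
of them if there are fewer), and $\bm Y_1$ by the remaining ones. This sum is
orthogonal in $L^2$ and for the form $|\cP\jump{\cdot}|_*^2$. Let $\{\chi_j\}$
be the tensor product hat functions on a grid of spacing $H/(4\sqrt d)$. Let
$\bm V_j$ consist of the fields supported on the elements $T$ with
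$\chi_j(x_T)\ne0$. We take for $B$ the sum of the exact solvers on $\bVCR$, on
$\cS\bm Y_0$ and on the $\bm V_j$. Then $B\in\mathfrak B(H,n)$.

Each $\bm V_j$ is $\cA$-orthogonal to all but a bounded number of the others,
so the eigenvalues of $BA$ are $\lesssim1$. By the theory of subspace
corrections \cite{Xu}, the smallest one is at least $1/C$ if every $\bu$ is a
sum of pieces from these subspaces whose energies add up to at most
$C\cA(\bu,\bu)$.

Let $\by_0$ and $\by_1$ be the components of $\bu$ in $\bm Y_0$ and $\bm Y_1$.
By orthogonality and \eqref{eq:oswald}, $\|\by_i\|_0\lesssim h|\jump{\bu}|_*$
and $|\cP\jump{\by_i}|_*\le|\cP\jump{\bu}|_*$. With \eqref{eq:bounds} and
Lemma~\ref{le:weyl} we obtain
\begin{equation}\label{eq:y}
\begin{gathered}
\mu h^{-2}\|\by_i\|_0^2+\beta_0|\cP\jump{\by_i}|_*^2\lesssim\cA(\bu,\bu),
\qquad i=0,1,\\
\beta_0\|\by_1\|_0^2\lesssim\min\{h^2\beta_0/\mu,\ (n+1)^{-2/d}\}\,\cA(\bu,\bu).
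\end{gathered}
\end{equation}
The coarse piece is $\cS\by_0$. Its energy is $\lesssim\cA(\bu,\bu)$ by
\eqref{eq:S}. The local pieces are $\bu_j|_T=\chi_j(x_T)\,\bz|_T$, where
$\bz=\cS\by_1$. Their divergences are $\chi_j(x_T)\dv\bz$, and on an interior
face
\[
\jump{\bu_j}=\chi_j(x_{T^+})\jump{\bz}
+\big(\chi_j(x_{T^+})-\chi_j(x_{T^-})\big)\bz^-,
\]
where the last coefficient is $O(h/H)$. Finite overlap, \eqref{eq:bounds},
Lemma~\ref{le:div} and \eqref{eq:y} give
\begin{align*}
\sum_j\cA(\bu_j,\bu_j)&\lesssim\mu h^{-2}\|\bz\|_0^2
+\beta_0\big(\|\dv\bz\|_0^2+|\cP\jump{\bz}|_*^2+H^{-2}\|\bz\|_0^2\big)\\
&\lesssim\big(1+H^{-2}\min\{h^2\beta_0/\mu,\ (n+1)^{-2/d}\}\big)\cA(\bu,\bu).
\end{align*}
The remainder $\bu-\cS\by_0-\cS\by_1$ lies in $\bVCR$, and its energy is
$\lesssim\cA(\bu,\bu)$ by \eqref{eq:S} and \eqref{eq:y}. Since
$\beta_0/\mu=2+d\lambda/\mu$ and $h\le H$, the theorem follows.
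\end{proof}

\begin{remark}
Theorem~\ref{th:lower} uses the fact that $\lambda$ multiplies the projected
jump in \eqref{eq:A}. It makes no claim about other penalties, or about
multilevel methods, whose subspaces have supports of all sizes.
\end{remark}

\section{Local complements for a fixed material}\label{sec:fixed}

For bounded $\lambda/\mu$, Theorem~\ref{th:upper} shows that redundant local
corrections give a uniform preconditioner. We now show that a direct splitting
need not be able to do so, whatever the penalty. In this section we are in
Case~1 and $\R^d\setminus\overline\Omega$ is connected. We let $\cA$ be any
symmetric positive definite form on $[\VDG]^m$ with
\begin{equation}\label{eq:general}
|\jump u|_*^2\lesssim\cA(u,u)\lesssim h^{-2}\|u\|_0^2 .
\end{equation}
We consider an $r$-local complement of $[\VCR]^m$ with basis $\{\psi_j\}$, and
define $\cK$ as before. Constants may now depend also on $r$, $m$ and the
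constants in \eqref{eq:general}.

For fixed Lam\'e parameters the form \eqref{eq:A} satisfies \eqref{eq:general}
with $m=d$. Interior penalty forms for the Laplacian satisfy it with $m=1$. A
\emph{componentwise} complement for elasticity is one with a basis
$\{\psi_j\bm e_k\}$, where the $\psi_j$ are scalar. Restriction to the first
component increases neither $\gamma$ nor $\kappa(A_{zz})$, so lower bounds for
$m=1$ apply to such complements.

\subsection{Reduction to a first order difference operator}
Inequality \eqref{eq:K} is not affected by rescaling the basis, so we normalize
$\cA(\psi_j,\psi_j)=h^d$ and keep the original value of $\cK$. Then
$\|\jump{\psi_j}\|_{\infty,E}\lesssim h$ by \eqref{eq:general}. Recall that only
a bounded number of the $\psi_j$ are nonzero on each element. For each $j$ fix
an element $T_j$ in the support of $\psi_j$, with barycenter $x_j$. For a
coefficient vector $c$ and a piecewise constant function $t$ with values in
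$\R^m$, define on the faces
\[
D(c,t)=\sum_jc_j\,\hP\jump{\psi_j}+\jump t\,s_E,
\qquad\text{and put}\qquad N(c,t)^2=h^d\sum_j|c_j|^2+|\jump t|_*^2 .
\]

\begin{lemma}\label{le:D}
For all $(c,t)$ we have $N(c,t)^2\lesssim\cK\,|D(c,t)|_*^2$. For every
$u\in[\VDG]^m$ there is a unique pair $(c,t)$ with $D(c,t)=\hP\jump u$.
\end{lemma}

\begin{proof}
Let $z=\sum_jc_j\psi_j$ and $w|_T=t_Tb_T$. Then $w\in[\VCR]^m$ and
$D(c,t)=\hP\jump{z+w}$. By Lemma~\ref{le:dof}(iii) there is
$v\in[\widehat V]^m$ with $\|z+w-v\|_0\lesssim h|D(c,t)|_*$. So \eqref{eq:K} and
\eqref{eq:general} give $h^d\sum_jc_j^2\lesssim\cK|D(c,t)|_*^2$. Moreover
$|\jump t|_*^2\lesssim|D(c,t)|_*^2+h^d\sum_jc_j^2$. This proves the estimate,
and also uniqueness, since $N$ is a norm.

Given $u$, write $u=\sum_jc_j\psi_j+v$ with $v\in[\VCR]^m$. Then
$\hP\jump v=a_E(\jump v)s_E$. By \eqref{eq:law}, the chain
$\sum_Ea_E(\jump v)\,E$ is a $(d-1)$-cycle. It is a boundary, because
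$\R^d\setminus\overline\Omega$ is connected. This means that
$a_E(\jump v)=\sum_T[T:E]\,t_T=\jump t_E$ for some $t$.
\end{proof}

\subsection{Componentwise complements}
The next proof uses a local solution of $D=0$ as the phase of an oscillating
test function, in the manner of geometrical optics. No pointwise bound on that
solution is available, so we truncate it and compare all frequencies.

\begin{theorem}\label{th:log}
Assume Case~1, $\R^d\setminus\overline\Omega$ connected, \eqref{eq:general}, and
$m=1$. Then, for all sufficiently small $h$, every $r$-local complement
satisfies
\[
\cK\gtrsim\frac{\log(1/h)}{\log\log(1/h)} .
\]
\end{theorem}

\begin{proof}
We may assume that $\cK\le\log(1/h)$. After a translation and a dilation, we may
also assume that $\Omega$ contains the ball $|x|\le5$.

\smallskip\noindent\emph{Step 1: a nonconstant local solution.}
Let $\tau$ be smooth, with $\tau=1$ for $|x|\le1$ and $\tau=0$ for $|x|\ge2$.
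Put $\tau_h|_T=\tau(x_T)$ and $u|_T=I_T\big((\tau(x_T)-\tau)b_T\big)$. Then
$\|u\|_\infty\lesssim h$ and $\hP\jump u=D(0,\tau_h)$. The function $u$ vanishes
on all elements that miss the shell $1\le|x|\le2$. Split $u=u'+u''$ elementwise,
according to the sign of the first coordinate of $x_T$. Lemma~\ref{le:D} gives
pairs $(c',t')$ and $(c'',t'')$ for $u'$ and $u''$, both with $N^2\lesssim\cK$,
and $t'+t''=\tau_h$ by uniqueness.

For one of the two pairs, which we call $(c,t)$, the means of $t$ over
$\{|x|<\frac12\}$ and $\{3<|x|<4\}$ differ by at least $\frac12$. The function
$D(c,t)$ is supported within distance $Ch$ of a closed half shell $S$. Join the
two sets by a tube through the other half of the shell. This gives a connected
Lipschitz domain $G$, whose closure lies in $\Omega\setminus S$. Fix
$\chi\in C_c^\infty(\Omega\setminus S)$ with $0\le\chi\le1$ and $\chi=1$ near
$\overline G$.

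Let the index $\alpha$ run over all $j$ and all faces $E$, and put $\xi_j=c_j$
and $\xi_E=\jump t_E/h$. Then $N(c,t)^2\eqsim h^d\sum_\alpha|\xi_\alpha|^2$. For
a function $\varphi$ on $[0,\infty)$ write
\[
\langle\varphi(\xi)\rangle=h^d\sum_\alpha\chi(x_\alpha)^2\varphi(|\xi_\alpha|).
\]
We have $\langle1\rangle\lesssim1$ and $\langle\xi^2\rangle\lesssim\cK$. The
Poincar\'e inequality in $BV(G)$, applied to $t$, gives
$\langle\xi\rangle\gtrsim1$. Since
$\langle\xi\mathbf 1_{\xi>\delta}\rangle\lesssim\cK/\delta$, the Cauchy--Schwarz
inequality yields a constant $C_1$ with
\begin{equation}\label{eq:mass}
\langle\xi^2\mathbf 1_{\xi\le\delta}\rangle\gtrsim1
\qquad\text{for }\delta\ge C_1\cK .
\end{equation}

\smallskip\noindent\emph{Step 2: oscillating test functions.}
For $\delta>0$ let $\phi_T=t_T/(\delta h)$ and
\[
\tilde t_T=\chi(x_T)\,\delta h\,e^{\mathrm i\phi_T},\qquad
\tilde c_j=\mathrm i\,\chi(x_j)\,e^{\mathrm i\phi_{T_j}}\,c_j\,
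\mathbf 1_{|c_j|\le\delta}.
\]
The estimate of Lemma~\ref{le:D} extends to complex pairs. Let
$\tilde\xi_\alpha$ be the entries of $(\tilde c,\tilde t)$. We have
$\jump\phi_E=\xi_E/\delta$, and $|e^{\mathrm is}-1|\ge|s|/2$ for $|s|\le1$. Hence
\begin{equation}\label{eq:below}
|\tilde\xi_\alpha|\ge\tfrac12\chi(x_\alpha)|\xi_\alpha|-C\delta h
\qquad\text{whenever }|\xi_\alpha|\le\delta .
\end{equation}
Let $\sigma_E$ be the largest $|\xi_\alpha|$ with $|x_\alpha-x_E|\le(r+3)h$. We
claim that
\begin{equation}\label{eq:above}
h^{-1}\|D(\tilde c,\tilde t)\|_{\infty,E}\lesssim
\chi(x_E)\min\{\delta,\sigma_E^2/\delta\}+\delta h .
\end{equation}
Replacing $\chi(x_T)$ and $\chi(x_j)$ by $\chi(x_E)$ changes the left side by
$O(\delta h)$. What remains is $O(\chi(x_E)\delta)$. This proves the claim if
$\sigma_E>\delta$ or $\chi(x_E)=0$. Otherwise $D(c,t)=0$ on $E$, and no
coefficient that contributes on $E$ is truncated. Each element involved is
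joined to $T^+$ through a bounded number of nearby faces, so its phase differs
from $\phi_{T^+}$ by $O(\sigma_E/\delta)$. By Taylor's formula, what remains
equals
\[
\mathrm i\,\chi(x_E)\,e^{\mathrm i\phi_{T^+}}h^{-1}D(c,t)
+O\big(\chi(x_E)\sigma_E^2/\delta\big)=O\big(\chi(x_E)\sigma_E^2/\delta\big).
\]
This proves \eqref{eq:above}. We insert \eqref{eq:below} and \eqref{eq:above}
into Lemma~\ref{le:D}, and use $\chi(x_E)\le\chi(x_\alpha)+Ch$ for nearby
indices. The result is
\begin{equation}\label{eq:cacc}
\langle\xi^2\mathbf 1_{\xi\le\delta}\rangle\lesssim
\cK\big(\langle\min\{\delta^2,\xi^4/\delta^2\}\rangle+\delta^2h^2\big).
\end{equation}

\smallskip\noindent\emph{Step 3: comparison of frequencies.}
Let $F(\delta)=\langle\xi^2\delta^2/(\xi^2+\delta^2)\rangle$. Then
$F\lesssim\cK$, and
\[
\delta F'(\delta)=2\Big\langle\frac{\xi^4\delta^2}{(\xi^2+\delta^2)^2}\Big\rangle
\ge\tfrac12\langle\min\{\delta^2,\xi^4/\delta^2\}\rangle .
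\]
Since $F(\delta)\le\langle\xi^2\mathbf 1_{\xi\le\delta}\rangle+
\langle\delta^2\mathbf 1_{\xi>\delta}\rangle$, inequality \eqref{eq:cacc} gives
$F\lesssim\cK(\delta F'+\delta^2h^2)$. By \eqref{eq:mass}, $F\gtrsim1$ for
$\delta\ge C_1\cK$. So the last term can be absorbed on the interval
$C_1\cK\le\delta\le c_1\cK^{-1/2}h^{-1}$, where $c_1$ is a small constant. There
$(\log F)'\gtrsim1/(\cK\delta)$. For small $h$ the ratio of the endpoints is at
least $h^{-1/2}$. Integration gives
$\log(1/h)\lesssim\cK\log(C\cK)\lesssim\cK\log\log(1/h)$.
\end{proof}

\subsection{Complements that couple the components}
For systems we use compactness. The argument is modeled on the H-convergence of
Murat and Tartar \cite{MT}. It ends with the classical observation that a real
first order elliptic system in two or more variables has even size.

\begin{theorem}\label{th:oddm}
Assume Case~1, $\R^d\setminus\overline\Omega$ connected, \eqref{eq:general}, and
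$m$ odd. Then $\cK\to\infty$ along every sequence of $r$-local complements with
$r$ fixed and $h\to0$. In particular, this holds for three-dimensional
elasticity with $p=2$ and fixed Lam\'e parameters.
\end{theorem}

\begin{proof}
Suppose that $\cK$ is bounded along a subsequence. For
$\Gamma\in C_c^\infty(\Omega;\R^{m\times d})$ define $u_\Gamma$ by applying
\eqref{eq:ug} to each row. Let $(c_h(\Gamma),t_h(\Gamma))$ be the pair that
Lemma~\ref{le:D} assigns to $u_\Gamma$. It is linear in $\Gamma$, and
$\limsup_{h\to0}N(c_h,t_h)\lesssim\|\Gamma\|_0$. By \eqref{eq:oswald},
$t_h^{\rm av}$ is bounded in $H^1_0$ and $\|t_h-t_h^{\rm av}\|_0\to0$. The same
estimate gives $\|t\|_0\lesssim|\jump t|_*$ for all piecewise constant $t$.
Rellich's theorem and a diagonal argument yield a further subsequence and a
bounded linear operator
\[
\mathcal L:L^2(\Omega;\R^{m\times d})\to H^1_0(\Omega;\R^m)
\]
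such that $t_h(\Gamma)\to\mathcal L\Gamma$ in $L^2$ for all
$\Gamma\in C_c^\infty$.

Let $\tau\in C_c^\infty(\Omega;\R^m)$ and $\tau_h|_T=\tau(x_T)$. By
\eqref{eq:ugjump}, $|\hP\jump{u_{\nabla\tau}}-D(0,\tau_h)|_*=O(h)$. So
Lemma~\ref{le:D} gives $\mathcal L\nabla\tau=\tau$. Hence $L^2$ is the direct
sum of the closed subspaces $\nabla H^1_0$ and $W=\ker\mathcal L$.

We next show that $W$ is defined by a pointwise condition. Let
$\varphi\in C^\infty(\overline\Omega)$. Multiply the entries of $c_h(\Gamma)$ by
$\varphi(x_j)$ and those of $t_h(\Gamma)$ by $\varphi(x_T)$, and call the result
$(\tilde c,\tilde t)$. Freezing $\varphi$ at $x_E$ on each face gives
\[
|D(\tilde c,\tilde t)-\hP\jump{u_{\varphi\Gamma}}|_*\le
C_\varphi\|t_h(\Gamma)\|_0+O(h).
\]
By Lemma~\ref{le:D}, a bound of the same form holds for
$\|\tilde t-t_h(\varphi\Gamma)\|_0$. In the limit,
$\|\mathcal L(\varphi\Gamma)\|_0\le C_\varphi'\|\mathcal L\Gamma\|_0$. By density
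this holds for all $\Gamma\in L^2$, so $\varphi W\subset W$. The orthogonal
projection onto $W^\perp$ therefore commutes with multiplication by smooth
functions. It is thus given by a measurable field $\Pi(x)$ of orthogonal
projections of $\R^{m\times d}$.

The direct sum makes $\Pi\nabla:H^1_0\to W^\perp$ an isomorphism. This map and
its adjoint are bounded below:
\begin{equation}\label{eq:elliptic}
\|\nabla\tau\|_0\le C\|\Pi\nabla\tau\|_0\quad(\tau\in H^1_0),\qquad
\|\Sigma\|_0\le C\|\dv\Sigma\|_{H^{-1}}\quad(\Sigma\in W^\perp).
\end{equation}
In the first inequality take $\tau=k^{-1}\varphi(x)\,a\sin(k\eta\cdot x)$, with
$\varphi\in C_c^\infty(\Omega)$, $a\in\R^m$ and $\eta\in\R^d$, and let
$k\to\infty$. Using a countable dense set of pairs $(a,\eta)$, we find that for
almost every $x$
\begin{equation}\label{eq:symbol}
|a||\eta|\le C|\Pi(x)(a\otimes\eta)|\qquad\text{for all }a\text{ and }\eta .
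\end{equation}

Suppose that $\operatorname{rank}\Pi(x)>m$ on a set of positive measure. Then
$W^\perp$ contains a nonzero field $\Sigma$ whose first column vanishes. The
fields $\Sigma_k=\cos(kx_1)\Sigma$ lie in $W^\perp$, and
$\|\Sigma_k\|_0^2\to\frac12\|\Sigma\|_0^2$. On the other hand,
$\dv\Sigma_k\to0$ in $H^{-1}$. Indeed, for a smooth field with zero first column
the divergence is $\cos(kx_1)\dv\Sigma$, which tends weakly to zero in $L^2$,
and the general case follows by approximation in $L^2$. This contradicts
\eqref{eq:elliptic}.

So there is a point $x$ at which \eqref{eq:symbol} holds and
$\operatorname{rank}\Pi(x)\le m$. For every $\eta\ne0$, the map
$a\mapsto\Pi(x)(a\otimes\eta)$ is then an isomorphism of $\R^m$ onto the range
of $\Pi(x)$. Its determinant is a homogeneous polynomial in $\eta$ of odd degree
$m$. It changes sign on the connected set $\R^d\setminus\{0\}$, so it vanishes
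somewhere. This contradiction proves the theorem.
\end{proof}

\begin{remark}
For $m=d=2$ the last step fails, because the Cauchy--Riemann system is elliptic.
We do not know whether planar elasticity with even $p$ and a fixed material
admits a uniform local complement that couples the two components. By
Corollary~\ref{cor:direct}, such a complement could not be uniform in $\lambda$.
We do not claim that the rate in Theorem~\ref{th:log} is optimal.
\end{remark}

\appendix
\section{Auxiliary results}

\subsection{Proof of Lemma~\ref{le:div}}
In Case~2, let $\bar q$ be the mean of $\dv\bu$ over $\Omega$. Since
$\int_\Omega\dv\bu=\sum_E\int_E\jump{\bu}\cdot n_E$, we have
$\|\bar q\|_0\lesssim|\cP\jump{\bu}|_*$. Let $\bw\in\bVCR$ be the solution of
$\dv\bw=\dv\bu-\bar q$ with the smallest $\|\nabla\bw\|_0$. Its jumps have mean
zero, so $|\jump{\bw}|_*\lesssim\|\nabla\bw\|_0\lesssim h^{-1}\|\bu\|_0$. By
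\eqref{eq:equiv}, $\cS\bu=\bu-\bw$ satisfies \eqref{eq:S}.

In Case~1 the Stokes stability of the CR element is known \cite{FS,F,BaS,Sa}. We
need an $L^2$ bound, so we give a local construction with the same tools. By
\eqref{eq:bounds} it suffices to bound $\|\cS\bu\|_0$ and $\|\dv\cS\bu\|_0$.

Subtract from $\bu$ the field in $[\widehat V]^d$ that has the moments of
$\avg{\bu}$ on the interior faces and whose other degrees of freedom in
Lemma~\ref{le:dof} vanish. The result $\bu'$ satisfies
$\|\bu'\|_0\lesssim\|\bu\|_0$. By the divergence theorem, the elementwise mean
of $\dv\bu'$ has $L^2$ norm $\lesssim|\cP\jump{\bu}|_*$. It remains to remove the
rest of $\dv\bu'$. For this it suffices to solve the following local problem
linearly in $q$. Given $q\in\PP^{p-1}(T)$ with mean zero, extended by zero, find
$\bw\in\bVCR$, supported in $T$ and at most one neighbor, with $\dv\bw=q$ and
$\|\bw\|_0\lesssim h\|q\|_0$. The bounds on single elements below follow from the
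Piola transformation.

For $p=2$, $b_T$ is a nonzero multiple of $1-\frac{d+1}2\sum_i\zeta_i^2$. Its
gradient is an invertible linear function of $x-x_T$. Hence $\bw=b_T\bm c$
solves the problem for a suitable constant vector $\bm c$.

Now let $d=2$ and let $p\ge4$ be even. Choose a neighbor $T'$ of $T$. Let $x_1$,
$x_2$ be the endpoints of the common edge, $\zeta_1$, $\zeta_2$ their continuous
hat functions, and $\nu$ the unit normal from $T$ to $T'$. The fields
\[
\bw_1=(x_2-x_1)\,\zeta_1^2\zeta_2,\qquad
\bw_2=h\,\nu\,\zeta_1\zeta_2(1-5\zeta_1\zeta_2)
\]
are continuous, vanish outside $T\cup T'$, and have zero flux through every
edge. The three vertex values of $\dv\bw_1$ add up to $1$ on both triangles.
Those of $\dv\bw_2$ add up to $h/l_T$ on $T$ and to $-h/l_{T'}$ on $T'$, where
$l_T$, $l_{T'}$ are the heights over the common edge. So a bounded combination
of $\bw_1$ and $\bw_2$ has the sums $1$ and $0$. Subtracting a multiple of its
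divergence, we reduce to data on $T\cup T'$ with zero mean and zero vertex sum
on each triangle.

The function $\tilde b_T=\sum_iL_p(1-2\zeta_i)-1$ has trace $2L_p$ on each edge,
so its extension by zero lies in $\VCR$. Its gradient at the $i$-th vertex is
$4L_p'(1)\nabla\zeta_i$. Hence $\dv(\tilde b_T\bm c)$ has mean zero and can take
any three vertex values with sum zero. The same holds on $T'$. On each triangle
we are left with a polynomial that has mean zero and vanishes at the vertices.

Such a polynomial is the divergence of a field of degree $p$ vanishing on
$\partial T$ \cite{Vo}. To see this, note that these fields form a space of
dimension $(p-1)(p-2)$. The divergence free ones are the curls of
$(\zeta_1\zeta_2\zeta_3)^2\PP^{p-5}(T)$, a space of dimension $(p-3)(p-4)/2$.
The difference is $p(p+1)/2-4$, which is the dimension of the space of data.
\qed

\subsection{Proof of Lemma~\ref{le:weyl}}
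It suffices to treat scalar functions, and we note that $k\lesssim h^{-d}$. We
use the degrees of freedom of Lemma~\ref{le:dof}, with normalized moments. Then
$\|u\|_0^2$ is equivalent to $h^d$ times the sum of their squares. Let
$X_{T,e}=\ell_e(u|_T)$. For each face $E$, let $(JX)_E$ be the vector
$\big(\sum_T[T:E]X_{T,e}\big)_{e\subset E}$ minus the mean of its entries. By
Lemma~\ref{le:dof}(ii), $h^{2-d}|\cP\jump u|_*^2$ is equivalent to $|JX|^2$ plus
the sum of the squared jumps of the face moments. The second form acts on
separate variables, and its positive eigenvalues are at least one. So it is
enough to prove that the $k$-th positive eigenvalue of $JJ^T$ is
$\gtrsim h^2k^{2/d}$.

The operator $J^T$ acts on arrays $Y=(Y_{E,e})$ with
$\sum_{e\subset E}Y_{E,e}=0$. Write $Y_{E,e}=[E:e]\,w_{E,e}$. Then
\[
(J^TY)_{T,e}=\pm(w_{E,e}-w_{E',e}),
\]
where $E$ and $E'$ are the two faces of $T$ containing $e$. For a cochain
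$w=(w_e)$ put $(\delta w)_E=\sum_e[E:e]\,w_e$, and let $(Mw)_E$ be the vector
$([E:e]\,w_e)_{e\subset E}$ minus the mean of its entries. The map $M$ is
bounded, and $J^TMw=0$ if $\delta w=0$. Given $Y$, let $w_e$ be the average of
$w_{E,e}$ over $E\supset e$. The faces around a ridge are connected through
elements, so
\begin{equation}\label{eq:cochain}
|Y-Mw|+|\delta w|\lesssim|J^TY| .
\end{equation}

Identify $w$ with a continuous piecewise linear function if $d=2$, and with a
lowest order N\'ed\'elec field if $d=3$. Then
$\|w\|_0\eqsim h^{2-d/2}|w|$ and $\|\curl w\|_0\eqsim h^{1-d/2}|\delta w|$. We
use two known results.
\begin{itemize}
\item On a bounded Lipschitz domain there is $\Psi\in H^1$ with
$\curl\Psi=\curl w$ and $\|\Psi\|_{H^1}\lesssim\|\curl w\|_0$ \cite{CM}.
\item There are projections $\pi_h$ onto the spaces of Whitney forms that are
uniformly bounded in $L^2$ and commute with the exterior derivative \cite{CW}.
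\end{itemize}
It follows that $\delta(w-\pi_h\Psi)=0$. Let $U_k$ be spanned by the first $k-1$
eigenfunctions of the componentwise Neumann Laplacian on $\Omega$. By Weyl's
law, the $L^2$ distance from $\Psi$ to $U_k$ is
$\lesssim k^{-1/d}\|\Psi\|_{H^1}$. Together with \eqref{eq:cochain} this gives
\[
\operatorname{dist}\big(Y,\ \ker J^T+M\pi_hU_k\big)
\lesssim(1+h^{-1}k^{-1/d})\,|J^TY|\lesssim h^{-1}k^{-1/d}\,|J^TY| .
\]
The eigenvectors of the first $k$ positive eigenvalues of $JJ^T$ span a space
that is orthogonal to $\ker J^T$. This space contains a unit vector $Y$
orthogonal to $M\pi_hU_k$. For this vector the distance is one, so
$|J^TY|^2\gtrsim h^2k^{2/d}$. \qed

\end{document}
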